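# Landmark Attention without Inversion: Higher-Order Error Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark methods approximate softmax attention on $N$ tokens through $2m$ representative vectors. The guarantee for LoSpAttn bounds the error of the normalized attention matrix by $R_0(1+M_0)h_m/\sqrt d$. Here $h_m$ is the covering radius of the landmarks, $R_0$ bounds the token norms, and $M_0$ is an assumed stability constant for a matrix inverse. We remove the inverse and the stability assumption, and improve the rate. With the same landmarks, $O(Nmd)$ time and $\log^3N\ll m\le\sqrt N$, our randomized approximation has error
$$O\!\left(\frac{h_m^2}{\sqrt d}\sqrt{\frac{\log N}{m}}\right)$$
throughout the range in which the earlier bound is nontrivial. If $m\ge d^t$ for a fixed $t$, and $m$ exceeds a power of $\log N$, the order rises to $h_m^{t+2}$ at the same cost. In high dimension, we determine up to constant factors the best error of any linear circuit of comparable size, and our algorithm is within $O(\log N)$ of it. We also determine the best error at rank proportional to $m$, which is $\Theta(h_m^2/\sqrt d+R_0^2h_m^2/d)$.

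## 1. Introduction

High-resolution vision and diffusion transformers spend much of their inference time in self-attention. Replacing this operation in a pretrained model calls for an approximation that is both cheap and close to the original operator.

Let $Q,K\in\mathbb R^{N\times d}$ have rows $\mathbf q_i,\mathbf k_j$, with $N\ge2$. Let $V\in\mathbb R^{N\times d_v}$ with $d_v=O(d)$, and put $\beta=1/\sqrt d$. One head computes
$$O=SV,\qquad S=D^{-1}G,\qquad G=\exp(\beta QK^\top),\qquad D=\operatorname{diag}(G\mathbf 1).$$
We measure error in the induced norm $\|\cdot\|_\infty$, the largest $\ell_1$ norm of a row. It controls the output for all bounded values at once.

Nyströmformer [2] and Skyformer [3] approximate attention by inverting a small landmark matrix. Palaniappan, Jose, Vinod and Nair [1] use a preconditioned variant in LoSpAttn. They average queries and keys over $m$ windows to obtain landmarks $\mathbf m_1,\dots,\mathbf m_{2m}$, the rows of $M$, and form
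$$A=\exp(\beta QM^\top),\qquad B=\exp(\beta MM^\top),\qquad C=\exp(\beta MK^\top).$$
With tildes denoting row normalization, their estimate is $\widehat S_{\rm Nys}=\tilde A\tilde B^{-1}\tilde C$. Let $h_m$ be the largest distance from a query or key to its nearest landmark. Their Theorem 1 states that
$$\|S-\widehat S_{\rm Nys}\|_\infty\le\frac{R_0}{\sqrt d}(1+M_0)h_m,\tag{1}$$
provided that all tokens and landmarks have norm at most $R_0$, $\tilde B$ is invertible, and $\|\tilde B^{-1}\tilde C\|_\infty\le M_0$. No a priori bound on $M_0$ is given.

Clustered attention [4] has a first-order guarantee that needs no inverse. The closest work to ours is MuSe, by Mitchell and Kersting [5]. It clusters both queries and keys, and drops only the product of the two residuals from each logit. The same splitting appears in the butterfly algorithm [6]. It gives second-order error and is our starting point. MuSe also describes a more accurate dipole correction, which requires $d\times d_v$ covariance matrices for the clusters.

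Other guarantees are not stated in terms of landmark coverage. Those for polynomial methods [7], WildCat [8] and attention coresets [9] are governed by the global logit range $\beta R_0^2$. The rank bound of Sui, Zhang and Tang [10] uses our norm and is exponential in the interaction dimension. These results leave open how accurately attention can be approximated from $m$ landmarks in $O(Nmd)$ time.

Our contributions are the following.

- We give an inverse-free approximation that improves the second-order error of two-sided clustering by a factor $\sqrt{\log N/m}$, in every dimension and at the same order of cost. When $m\ge d^t$, it gains $t$ further powers of $h_m$ (Theorem 1).
- We find the minimax error of linear circuits, including its logarithmic factor. The lower bound covers low-rank, sparse and hybrid approximations (Theorem 2).
- We find the minimax error at rank proportional to $m$ and attain it with an explicit formula (Theorem 3). We also show that $\widehat S_{\rm Nys}$ is only first-order accurate, so improving the order in (1) requires a different estimator (Proposition 1).

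## 2. Proposed Method

Section 2.1 derives the approximation and states its guarantee. Section 2.2 gives the optimal rates. Proofs of the theorems are in the appendix. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1 Inverse-Free Landmark Attention

In this subsection the landmarks are arbitrary and may repeat. All tokens and landmarks have norm at most $R_0$. Put $h=h_m$ and
$$\zeta=\frac{h^2}{\sqrt d},\qquad \eta=\frac{R_0h}{\sqrt d},\qquad \lambda=\frac{R_0^2}{\sqrt d}.\tag{2}$$
Let $a(i)$ and $b(j)$ index landmarks nearest to $\mathbf q_i$ and $\mathbf k_j$. These labels divide the queries and the keys into *clusters*. In a formula for entry $(i,j)$ we write $a=a(i)$ and $b=b(j)$. Define the residuals $\mathbf u_i=\mathbf q_i-\mathbf m_a$ and $\mathbf w_j=\mathbf k_j-\mathbf m_b$, and set
$$x_{ib}=\beta\,\mathbf u_i^\top\mathbf m_b,\qquad y_{aj}=\beta\,\mathbf m_a^\top\mathbf w_j,\qquad z_{ij}=\beta\,\mathbf u_i^\top\mathbf w_j.$$
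Then $|x_{ib}|,|y_{aj}|\le\eta$ and $|z_{ij}|\le\zeta$. With $\theta_{ij}(\nu)=x_{ib}+y_{aj}+\nu z_{ij}$, we have
$$G_{ij}=B_{ab}e^{\theta_{ij}(1)}=P_{ij}+B_{ab}F_{ij},\qquad P_{ij}=\frac{A_{ib}C_{aj}}{B_{ab}},\qquad F_{ij}=e^{\theta_{ij}(1)}-e^{\theta_{ij}(0)}.\tag{3}$$
The matrix $P$ is the two-sided approximation underlying [5, 6]. If $h=0$, then $P=G$, so assume $h>0$.

We estimate $F$ with features that are shared by all pairs of clusters. Sharing makes the cost of the features add to the cost of the landmarks, whereas separate features for each pair would multiply the two. Set $\gamma=\sqrt{R_0/h}$ and lift the tokens to $\mathbb R^{2d}$:
$$\hat{\mathbf q}_i=\sqrt\beta\,\big(\gamma\mathbf u_i,\ \gamma^{-1}\mathbf m_a\big),\qquad \hat{\mathbf k}_j(\nu)=\sqrt\beta\,\big(\gamma^{-1}(\mathbf m_b+\nu\mathbf w_j),\ \gamma\mathbf w_j\big).$$
For $\nu\in[0,1]$, the point $\mathbf m_b+\nu\mathbf w_j$ lies between $\mathbf m_b$ and $\mathbf k_j$, so its norm is at most $R_0$. Therefore
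$$\hat{\mathbf q}_i^\top\hat{\mathbf k}_j(\nu)=\theta_{ij}(\nu),\qquad \|\hat{\mathbf q}_i\|^2\le2\eta,\qquad\|\hat{\mathbf k}_j(\nu)\|^2\le2\eta.\tag{4}$$
The lifted problem thus has logit range $2\eta$, however large $\lambda$ is.

For an integer $t\ge0$, we keep the Taylor part
$$F^{(t)}_{ij}=\sum_{l=1}^t\frac{\theta_{ij}(1)^l-\theta_{ij}(0)^l}{l!}$$
exactly and sample the remainder. Draw the following independently:

- $\nu$, uniform on $[0,1]$;
- $\mu$, with density $t(1-\mu)^{t-1}$ on $[0,1]$, or $\mu=1$ if $t=0$;
- standard Gaussian vectors $\omega_0\in\mathbb R^d$ and $\omega,\omega_1,\dots,\omega_t\in\mathbb R^{2d}$.

Define
$$f(\mathbf u,\mathbf x)=\sqrt{\frac{\beta}{t!}}\;(\omega_0^\top\mathbf u)\prod_{l=1}^t(\omega_l^\top\mathbf x)\;\exp\!\Big(\mathrm i\sqrt\mu\,\omega^\top\mathbf x+\frac\mu2\|\mathbf x\|^2\Big),$$
$$\Xi_{ij}=\operatorname{Re}\Big[f(\mathbf u_i,\hat{\mathbf q}_i)\,\overline{f(\mathbf w_j,\hat{\mathbf k}_j(\nu))}\Big].$$
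This combines Fourier features [11] with product features [12]. Random features for attention, and control variates for them, appear in [13, 14].

Let $\widehat F$ be $F^{(t)}$ plus the average of $p$ independent copies of $\Xi$, with the average omitted if $p=0$. Our approximation is
$$\widehat G_{ij}=P_{ij}+B_{ab}\widehat F_{ij},\qquad \widehat S=\operatorname{diag}(\widehat G\mathbf 1)^{-1}\widehat G.$$
Expanding $F^{(t)}$ in monomials by (4) gives $\widehat F_{ij}=\Phi_i^\top\Psi_j$ for real vectors of length at most $2\binom{2d+t}{t}+2p$.

> **Algorithm 1: Inverse-Free Landmark Attention**
>
> **Require:** $Q,K,V$, landmarks $M$, order $t$, sample count $p$.
>
> 1. Compute $A,B,C$, the labels $a(i),b(j)$, and the features $\Phi_i,\Psi_j$.
> 2. Form the row vectors $\bar{\mathbf v}_j=[V_{j,:},1]$.
> 3. For all $a,b$, set $T_{ab}=\frac1{B_{ab}}\sum_{j:\,b(j)=b}C_{aj}\bar{\mathbf v}_j$.
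> 4. Set $U_b=\sum_{j:\,b(j)=b}\Psi_j\bar{\mathbf v}_j$ and $U'_a=\sum_bB_{ab}U_b$.
> 5. Set $Y_i=\sum_bA_{ib}T_{a(i)b}+\Phi_i^\top U'_{a(i)}$.
> 6. **Return** the first $d_v$ entries of each $Y_i$, divided by its last entry.

When a low-rank matrix is required, we instead use the row normalization $S^{\rm lr}$ of
$$G^{\rm lr}_{ij}=A_{ib}+C_{aj}-B_{ab}.\tag{5}$$
This is a discrete form of blending interpolation [15].

**Theorem 1 (Approximation Error).** *There is an absolute constant $c_0$ such that the following hold for all queries, keys and landmarks of norm at most $R_0$.*

*(a) If $t=p=0$, then $\|S-\widehat S\|_\infty\le\zeta$.*

*(b) Let $t\ge0$, $0<\delta<1$ and $L=\lceil\log(N^2/\delta)\rceil$. Put*
$$\varepsilon=c_0\,e^{4\eta}\,\zeta\,\frac{(4\eta)^t}{t!}\times\begin{cases}1,&p=0,\\ \sqrt{L/p},&L^{2t+3}\le p\le N.\end{cases}$$
*With probability at least $1-\delta$, and surely if $p=0$, every entry satisfies $|\widehat G_{ij}-G_{ij}|\le\varepsilon G_{ij}$. If $\varepsilon<1$, then on this event $\widehat S$ is row-stochastic and*
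$$\|S-\widehat S\|_\infty\le2\varepsilon.$$

*(c) If $\eta\le1/2$, then $S^{\rm lr}$ is row-stochastic, has rank at most $4m$, and satisfies $\|S-S^{\rm lr}\|_\infty\le\zeta+2\eta^2$.*

Part (a) records the worst-case bound implied by the splitting in [5, 6]. The main improvement is part (b).

To compare with (1), note that $\tilde B^{-1}\tilde C\mathbf 1=\mathbf 1$, so $M_0\ge1$. The right side of (1) is therefore at least $2\eta$, and $2\eta\ge\zeta$ because $h\le2R_0$. Every row-stochastic matrix is within distance $2$ of $S$. Hence (1) is informative only if $\eta<1$, and in that range $e^{4\eta}$ is bounded.

**Computational complexity.** We count arithmetic operations, elementary functions and random draws at unit cost. Steps 3 and 5 apply $P$ in $O(Nmd)$ time. Each feature costs $O((N+m^2)d)$ in Steps 4 and 5. Including the construction of the features, the total is
$$O\Big(Nmd+(N+m^2)\Big[\tbinom{2d+t}{t}+(t+1)p\Big]d\Big).$$
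Fix $t$, suppose $\max\{d^t,L^{2t+3}\}\le m\le\sqrt N$, and take $p=m$. The time is then $O(Nmd)$. For $\eta\le1$ and $N$ above an absolute constant we have $\varepsilon<1$, so with probability at least $1-\delta$,
$$\boxed{\ \|S-\widehat S\|_\infty\lesssim\frac{h_m^2}{\sqrt d}\left(\frac{R_0h_m}{\sqrt d}\right)^{t}\sqrt{\frac{\log(N/\delta)}{m}}.\ }\tag{6}$$
The case $t=0$ places no restriction on $d$. The product $S^{\rm lr}V$ also takes $O(Nmd)$ time.

### 2.2 Optimal Accuracy for a Given Budget

Let $N$ and $m$ be powers of two with $2\le m\le N/2$, and fix $m$ pooling windows of equal size. Fix $0<h\le R_0$, define $\zeta,\eta,\lambda$ by (2), and assume $\eta\le1$. Let $\mathcal I$ be the set of inputs $(Q,K)$ whose tokens have norm at most $R_0$ and whose pooled landmarks satisfy $h_m\le h$.

A *linear circuit* is a directed acyclic graph with $N$ inputs, $N$ outputs and a real weight on each wire. Each non-input node computes the weighted sum of its predecessors, so the circuit computes a matrix. A circuit with $sN$ wires processes $V$ in $O(sNd)$ time.

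The graph and its weights may depend on $Q$ and $K$ in any way. The model thus includes low-rank matrices, sparse matrices, and their sums and products. It does not include methods that adapt to $V$ or mix its columns. Define
$$\mathcal E_{\rm circ}(s)=\sup_{\mathcal I}\ \inf_{Z\text{ computed with}\,\le\, sN\text{ wires}}\|S-Z\|_\infty,\qquad \mathcal E_{\rm rank}(r)=\sup_{\mathcal I}\ \inf_{\operatorname{rank}Z\le r}\|S-Z\|_\infty.$$

**Theorem 2 (Optimal Circuit Error).** *Let $s$ be a positive integer.*

*(a) If $s\ge50m$ and $N\ge m^2s\log^2N$, then $\mathcal E_{\rm circ}(s)\lesssim\zeta/\sqrt{s\log N}$.*

*(b) If $\min\{d,N\}\ge1000\,s\log N$, then $\mathcal E_{\rm circ}(s)\gtrsim\zeta/\sqrt{s\log N}$.*

*When both sets of conditions hold,*
$$\mathcal E_{\rm circ}(s)\asymp\frac{h^2}{\sqrt{d\,s\log N}}.$$

With $t=0$ and $p=m\le\sqrt N$, Algorithm 1 defines a circuit with $O(Nm)$ wires. In high dimension, (6) with $\delta=1/N$ is therefore optimal up to $O(\log N)$. The circuit in part (a) closes this gap, but we do not claim that it can be built in $O(Nmd)$ time.

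**Theorem 3 (Optimal Low-Rank Error).** *For every $r\ge4m$,*
$$\mathcal E_{\rm rank}(r)\lesssim\zeta\sqrt{\frac mr}+\eta^2\,\frac mr.$$
*Suppose also that $\lambda\ge8\log(4m)$, $d\ge\lceil16\log m\rceil+16r/m$ and $N\ge m\,2^{8r/m}$. Then*
$$\mathcal E_{\rm rank}(r)\gtrsim\zeta\sqrt{\frac mr}+\eta^2\Big(\frac mr\Big)^{3/2}\,\mathbf 1\{r\le m^2/8\}.$$

The bounds match in two regimes. For fixed $r/m\ge4$ and large $m$, they give
$$\mathcal E_{\rm rank}(r)=\Theta\!\left(\frac{h^2}{\sqrt d}+\frac{R_0^2h^2}{d}\right).$$
This needs only dimension $O(\log m)$, and (5) attains it for $\eta\le1/2$. For $r\ge\lambda^2m$, the identity $\eta^2=\lambda\zeta$ gives $\mathcal E_{\rm rank}(r)\asymp\zeta\sqrt{m/r}$.

## 3. Comparison Results

Our comparisons are analytical. Table 1 lists the guarantees under the conditions stated above.

| Approximation | Error bound | Time |
|---|---|---|
| Preconditioned Nyström [1] | $(1+M_0)\eta$ | $O(Nmd+m^3)$ |
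| Two-sided splitting [5, 6] | $\zeta$ | $O(Nmd)$ |
| Rank-$4m$ formula (5) | $\zeta+2\eta^2$ | $O(Nmd)$ |
| Algorithm 1, any $d$ | $O(\zeta\sqrt{\log N/m})$ | $O(Nmd)$ |
| Algorithm 1, $d^t\le m$ | $O(\zeta\eta^t\sqrt{\log N/m})$ | $O(Nmd)$ |
| Best circuit with $50Nm$ wires, large $d$ | $\Theta(\zeta/\sqrt{m\log N})$ | $O(Nmd)$ once built |

*Table 1. Error in the induced infinity norm, with $\zeta=h_m^2/\sqrt d$ and $\eta=R_0h_m/\sqrt d\le1$.*

A sharper analysis cannot raise the order of the first row.

**Proposition 1.** *Let $d\ge2$. There is a family of inputs with $h_m\to0$, with fixed pooled landmarks and fixed $R_0$ and $M_0$, for which $\|S-\widehat S_{\rm Nys}\|_\infty\ge\eta/3$. On these inputs $\widehat S=S^{\rm lr}=S$.*

*Proof.* Let $\beta\rho^2=2$, $0<h\le\rho/2$ and $R_0=\sqrt5\rho/2$. Take $N=4$ and $m=2$. The first window has queries $\rho\mathbf e_1\pm h\mathbf e_2$ and two keys equal to $\rho\mathbf e_2$. The second has queries $-\rho\mathbf e_1\pm h\mathbf e_2$ and two keys equal to $-\rho\mathbf e_2$.

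The landmarks are $\rho\mathbf e_1,-\rho\mathbf e_1,\rho\mathbf e_2,-\rho\mathbf e_2$, and $h_m=h$. The eigenvalues of $B$ are $2\sinh2$ (twice) and $2\cosh2\pm2$, so $B$ is invertible. Neither $B$ nor $C$ depends on $h$.

For $\mathbf v=(1,1,-1,-1)^\top$, direct substitution gives
$$\tilde B^{-1}\tilde C\mathbf v=\frac{1+\cosh2}{\cosh2}\,(0,0,1,-1)^\top.$$
Put $\vartheta=\beta\rho h\le1$. At the query $\rho\mathbf e_1+h\mathbf e_2$, the exact output is $\tanh\vartheta$. The Nyström output is
$$\frac{1+\cosh2}{\cosh2}\cdot\frac{\sinh\vartheta}{\cosh2+\cosh\vartheta}\le0.4\tanh\vartheta.$$
The difference is at least $0.6\tanh\vartheta\ge0.45\,\vartheta\ge\eta/3$. Finally, every $\mathbf w_j$ is zero, so $\widehat G=G^{\rm lr}=G$. ∎

## 4. Conclusion

The landmarks used in LoSpAttn support error of second or higher order with no stability assumption, and shared residual features give a further factor $\sqrt{\log N/m}$. In high dimension this rate is within a logarithm of the best possible for linear circuits. At rank proportional to $m$, an additional term $R_0^2h_m^2/d$ is unavoidable.

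The results assume exact arithmetic, and we have not optimized the constants or tested the algorithm on pretrained models. For $m\ll r\ll\lambda^2m$, the exponent of $m/r$ in the $\eta^2$ term of Theorem 3 remains open.

# Appendix

The upper bounds use only the norm bound $R_0$ and the inequalities $\|\mathbf u_i\|,\|\mathbf w_j\|\le h$. They therefore hold for any $h\ge h_m$. Empty clusters are ignored.

## A. Proof of Theorem 1

We begin with a standard normalization estimate.

**Lemma 1.** *Let $g,\hat g$ be positive vectors, and let $\pi,\hat\pi$ be their normalizations to unit sum. If all the numbers $\log(\hat g_j/g_j)$ lie in an interval of length $2\alpha$, then $\|\pi-\hat\pi\|_1\le\alpha$. If $|\hat g_j/g_j-1|\le\varepsilon<1$ for all $j$, then $\|\pi-\hat\pi\|_1\le\min\{\operatorname{artanh}\varepsilon,\,2\varepsilon\}$.*

*Proof.* Put $\xi_j=\log(\hat g_j/g_j)$, and let $\pi_u(j)\propto g_je^{u\xi_j}$ be a probability vector. Then
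$$\|\partial_u\pi_u\|_1=\mathbb E_{\pi_u}|\xi-\mathbb E_{\pi_u}\xi|\le(\operatorname{Var}_{\pi_u}\xi)^{1/2}\le\alpha.$$
Integrating over $[0,1]$ proves the first claim. The bound $\operatorname{artanh}\varepsilon$ is a special case. The triangle inequality gives $\|\pi-\hat\pi\|_1\le2\|g-\hat g\|_1/\|g\|_1\le2\varepsilon$. ∎

**Part (a).** Here $\widehat G=P$ and $\log(P_{ij}/G_{ij})=-z_{ij}\in[-\zeta,\zeta]$. Apply Lemma 1 to each row.

**Part (b).** Fix $i,j$ and omit the subscripts. Taylor's formula with integral remainder reads
$$e^u-\sum_{l=0}^{t-1}\frac{u^l}{l!}=\frac{u^t}{t!}\,\mathbb E_\mu e^{\mu u}.$$
Integrating from $\theta(0)$ to $\theta(1)$ gives
$$F-F^{(t)}=\frac{z}{t!}\,\mathbb E_{\mu,\nu}\big[\theta(\nu)^te^{\mu\theta(\nu)}\big].\tag{7}$$
By (4), $|\theta(\nu)|\le2\eta$. Thus
$$|F-F^{(t)}|\le\kappa_t:=\zeta e^{2\eta}\frac{(2\eta)^t}{t!},\qquad \frac{|\widehat G-G|}{G}\le e^{2\eta}|\widehat F-F|.\tag{8}$$
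This proves the entrywise claim for $p=0$.

Now let $p>0$. For a standard Gaussian vector $\omega$,
$$\mathbb E(\omega^\top\mathbf x)(\omega^\top\mathbf x')=\mathbf x^\top\mathbf x',\qquad \mathbb E e^{\mathrm i\sqrt\mu\,\omega^\top(\mathbf x-\mathbf x')}=e^{-\mu\|\mathbf x-\mathbf x'\|^2/2}.$$
Independence and (4) give $\mathbb E[\Xi\mid\mu,\nu]=z\,\theta(\nu)^te^{\mu\theta(\nu)}/t!$. By (7),
$$\mathbb E\,\Xi=F-F^{(t)}.\tag{9}$$

Conditionally on $\mu$ and $\nu$, we have $|\Xi|\le\kappa_t\prod_{l=0}^t|g_lg_l'|$. Here each $g_l$ and $g_l'$ is standard normal, and the pairs $(g_l,g_l')$ are independent. For an integer $k\ge1$, Cauchy–Schwarz gives $\mathbb E|g_lg_l'|^k\le(2k-1)!!\le k^k$. Writing $\|\cdot\|_k$ for moment norms, we obtain
$$\|\Xi\|_2\le3^{(t+1)/2}\kappa_t,\qquad\|\Xi\|_L\le L^{t+1}\kappa_t.$$

We use Rosenthal's inequality in the form of [16, Theorem 4.1]. For independent centered variables $X_l$ and $L\ge2$,
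$$\Big\|\sum_lX_l\Big\|_L\lesssim\sqrt L\Big(\sum_l\mathbb EX_l^2\Big)^{1/2}+L\,\big\|\max_l|X_l|\big\|_L.$$
Apply this to the $p$ centered copies of $\Xi$. The norm of the maximum is at most $2p^{1/L}\|\Xi\|_L$, and $p^{1/L}\le e$ because $p\le N$. Since $p\ge L^{2t+3}$,
$$\|\widehat F-F\|_L\lesssim\kappa_t\Big(3^{t/2}\sqrt{\frac Lp}+\frac{L^{t+2}}p\Big)\lesssim2^t\kappa_t\sqrt{\frac Lp}.$$
By Markov's inequality, $|\widehat F-F|$ exceeds $e$ times this norm with probability at most $e^{-L}\le\delta/N^2$. A union bound and (8) prove the entrywise claim. Lemma 1 then bounds $\|S-\widehat S\|_\infty$.

**Part (c).** The matrix $(A_{i,b(j)})$ has at most $2m$ distinct columns. The matrix $(C_{a(i),j}-B_{a(i),b(j)})$ has at most $2m$ distinct rows. Hence $\operatorname{rank}G^{\rm lr}\le4m$. Also
$$G^{\rm lr}_{ij}/P_{ij}=1-(1-e^{-x_{ib}})(1-e^{-y_{aj}}).$$
For $\eta\le1/2$, this differs from $1$ by at most $(e^\eta-1)^2\le1.7\eta^2<1/2$. In particular, $G^{\rm lr}$ is positive. Since $\operatorname{artanh}u\le1.1u$ on $[0,1/2]$, Lemma 1 places $S^{\rm lr}$ within $2\eta^2$ of the row normalization of $P$. Adding part (a) finishes the proof. ∎

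## B. Proof of Theorem 2

### B.1 Preliminaries

For each query cluster $a$, let $\pi_a$ be the distribution on keys with $\pi_a(j)\propto B_{a,b(j)}$. It is uniform within each key cluster. Since $G_{ij}\ge e^{-2\eta}B_{ab}$, any matrix of the form $G'_{ij}=G_{ij}-B_{ab}E_{ij}$ satisfies
$$\|S-D^{-1}G'\|_\infty\le e^{2\eta}\max_i\big(\mathbb E_{j\sim\pi_{a(i)}}E_{ij}^2\big)^{1/2}.\tag{10}$$

Take $t=0$ in (9). The two features in $\Xi_{ij}$ each have mean squared modulus at most $\kappa_0=\zeta e^{2\eta}$. Under the real inner product $\operatorname{Re}\mathbb E[f\bar f']$, this gives
$$F_{ij}=\kappa_0\langle\phi_i,\psi_j\rangle,\qquad\|\phi_i\|,\|\psi_j\|\le1,\tag{11}$$
in a real Hilbert space.

**Lemma 2.** *Let $\psi_j$ be finitely many vectors of norm at most $1$ in a Hilbert space, and let $\pi$ be a distribution on their indices. For each integer $n\ge0$ there is an orthogonal projection $\Pi$ of rank at most $n$ such that*
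$$\mathbb E_{j\sim\pi}\langle\phi,(I-\Pi)\psi_j\rangle^2\le\frac1{n+1}\qquad\text{whenever }\|\phi\|\le1.$$

*Proof.* The positive operator $\mathbb E_\pi\,\psi_j\otimes\psi_j$ has trace at most $1$, so its $(n+1)$st eigenvalue is at most $1/(n+1)$. Project onto its first $n$ eigenvectors. ∎

### B.2 Upper Bound

We compress the vectors in (11) to short integer codes by randomized rounding, as in [17]. We then apply the codes with Lupanov's table method [18]. Put
$$p=\lfloor s/50\rfloor\ge m,\qquad \ell=\lceil\log_{64}N\rceil\le\log N,\qquad n=p\ell.$$
Call a family of vectors *coded* if it has the form $U\mathbf c_j$, with one linear map $U$ and codes $\mathbf c_j\in\mathbb Z^n$ satisfying $\|\mathbf c_j\|_1\le2n$.

Consider vectors of norm at most $1$ in a subspace of dimension at most $n$. In an orthonormal basis, round each coordinate independently and without bias to an adjacent multiple of $n^{-1/2}$. The rounded vectors have norm at most $2$, so by Cauchy–Schwarz they form a coded family.

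**Keys.** Let cluster $b$ contain $N_b$ keys. If $N_b<n$, set $\tilde\psi_j=\psi_j$. This family is coded by standard basis vectors.

Otherwise, apply Lemma 2 to the uniform distribution on the cluster, and round the projected vectors to obtain $\tilde\psi_j$. A $k\times l$ matrix with independent centered entries in $[-1,1]$ has operator norm $\lesssim\sqrt k+\sqrt l$ with positive probability [19, Theorem 4.4.5]. We may therefore fix a rounding whose error matrix has operator norm $\lesssim\sqrt{N_b/n}$.

In both cases $\|\tilde\psi_j\|\le2$, and
$$\frac1{N_b}\sum_{j:\,b(j)=b}\langle\phi,\psi_j-\tilde\psi_j\rangle^2\lesssim\frac1n\qquad\text{whenever }\|\phi\|\le1.\tag{12}$$
Averaging over $b$, the same bound holds under every $\pi_a$.

**Queries.** For cluster $a$, apply Lemma 2 to the vectors $\tilde\psi_j/2$ under $\pi_a$, obtaining $\Pi_a$. Round $\Pi_a\phi_i$ to $\tilde\phi_i$. The rounding error has covariance at most $I/n$, so its inner product with each $\tilde\psi_j$ has mean square at most $4/n$. For each $i$ we may thus fix an outcome with
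$$\mathbb E_{j\sim\pi_a}\langle\phi_i-\tilde\phi_i,\tilde\psi_j\rangle^2\lesssim\frac1n.\tag{13}$$

Set $G'_{ij}=P_{ij}+\kappa_0B_{ab}\langle\tilde\phi_i,\tilde\psi_j\rangle$. By (10)–(13) and $\eta\le1$,
$$\|S-D^{-1}G'\|_\infty\lesssim\frac\zeta{\sqrt n}\lesssim\frac{\zeta}{\sqrt{s\log N}}.$$

**Wire count.** Applying $P$ as in Algorithm 1 takes at most $4mN$ wires. The remaining term is $\mathbf c_i'^\top H_{ab}\mathbf c_j$, where $\mathbf c_i'$ and $\mathbf c_j$ are the query and key codes and $H_{ab}$ is an $n\times n$ matrix. On input $\mathbf v\in\mathbb R^N$, we compute in three stages
$$\xi_b=\sum_{j:\,b(j)=b}\mathbf c_jv_j,\qquad \chi_a=\sum_bH_{ab}\xi_b,\qquad \mathbf c_i'^\top\chi_{a(i)}.$$
The middle stage takes at most $4m^2n^2$ wires.

For the last stage, split each $\chi_a$ into $p$ blocks of length $\ell$. Tabulate the inner product of each block with every integer vector of $\ell_1$ norm at most $\ell$. There are at most $2^\ell\binom{2\ell}\ell\le8^\ell\le8\sqrt N$ such vectors. The tables therefore take at most $16mn\sqrt N\le8(m^2n^2+N)$ wires.

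A block of $\mathbf c_i'$ with $\ell_1$ norm $k$ is a sum of $\lceil k/\ell\rceil$ tabulated vectors. Each output thus needs at most $2n/\ell+p=3p$ further wires. The first stage is the transpose of a map of the same kind, and reversing all wires computes the transpose at equal cost.

The two circuits share their input and output nodes, and $D^{-1}$ is absorbed into the final weights. The hypothesis on $N$ gives $m^2n^2\le pN$. The total is at most
$$4mN+6pN+16N+20m^2n^2\le46pN\le sN.\qquad∎$$

### B.3 Lower Bound

Let $n$ be the smallest power of two exceeding $240s\log N$. Then $2n\le\min\{d,N\}$.

Split each window into pairs of tokens. Give pair $i$ the queries $\pm h\sigma_i/\sqrt n$, where $\sigma_i\in\{\pm1\}^n$ is to be chosen. Give each pair the keys $\pm h\mathbf e_l$, using each $l\in[n]$ for exactly $N/(2n)$ pairs. All pooled landmarks are zero, so the input lies in $\mathcal I$.

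Put $\tau=\tanh(\zeta/\sqrt n)$. The query $h\sigma_i/\sqrt n$ assigns weight $(1\pm\tau\sigma_{il})/N$ to each key $\pm h\mathbf e_l$. Let $V$ consist of the first $n$ columns of $K/h$. Then $\|V\|_\infty=1$, the matrix $V$ does not depend on $\sigma$, and in the row of this query
$$(SV)_{il}=\tau\sigma_{il}/n.$$

Suppose that for every $\sigma$, some circuit with at most $J=sN$ wires computes a matrix $Z$ with $\|S-Z\|_\infty\le\tau/4$. Each entry of $ZV$ whose sign differs from $\sigma_{il}$ contributes at least $\tau/n$ to its row error. So the signs agree in at least three quarters of the $k=Nn/2$ positions $(i,l)$.

By Hoeffding's inequality, one pattern in $\{-1,0,1\}^k$ has this much agreement with at most an $e^{-k/8}$ fraction of all $\sigma$. The circuits must therefore produce at least $e^{Nn/16}$ patterns.

We now bound the number of patterns from above. After deleting isolated internal nodes, a circuit has at most $2N+2J\le4J$ nodes. Hence there are at most $(17J^2)^J$ graphs. For a fixed graph, each entry of $ZV$ is a polynomial of degree at most $J$ in $J$ weights.

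Warren's theorem [20], in the form of [21, Corollary 2.1], states that $k\ge J$ real polynomials of degree at most $\Delta$ in $J$ variables take at most $(8e\Delta k/J)^J$ sign patterns in $\{-1,0,1\}^k$. Since $J\le k\le N^2/4$, the number of patterns is at most
$$(17J^2\cdot8ek)^J\le(93N^6)^J\le N^{15sN}.$$
Comparing the two counts gives $n\le240s\log N$, a contradiction.

For some $\sigma$, every circuit therefore has error greater than $\tau/4$. Since $\zeta\le\eta\le1$, this is $\gtrsim\zeta/\sqrt{s\log N}$. ∎

## C. Proof of Theorem 3

### C.1 Upper Bound

Put $X_{ib}=e^{x_{ib}}-1$ and $Y_{aj}=e^{y_{aj}}-1$. By (3),
$$G_{ij}=B_{ab}\big[(1+X_{ib})(1+Y_{aj})+F_{ij}\big].$$
The expansion
$$X_{ib}=\sum_{l\ge1}\frac{\eta^l}{l!}\big\langle(\mathbf u_i/h)^{\otimes l},(\mathbf m_b/R_0)^{\otimes l}\big\rangle$$
writes $X_{ib}$ as $e^\eta-1$ times an inner product of vectors of norm at most $1$, one depending on $i$ and the other on $b$. The same holds for $Y_{aj}$.

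Fix an integer $n\ge0$. For each query cluster $a$, apply Lemma 2 under $\pi_a$ to the factorizations of $X$ and of $F$. This gives $X=X'+X''$ and $F=F'+F''$. On the rows of each query cluster, $X'$ and $F'$ have rank at most $n$. For every $i$,
$$\mathbb E_{j\sim\pi_{a(i)}}(X''_{i,b(j)})^2\le\frac{(e^\eta-1)^2}{n+1},\qquad \mathbb E_{j\sim\pi_{a(i)}}(F''_{ij})^2\le\frac{\kappa_0^2}{n+1}.$$

For each key cluster, apply Lemma 2 to $Y$ under the uniform distribution on that cluster. This gives $Y=Y'+Y''$, where $Y'$ has rank at most $n$ on the columns of each key cluster. For every $a$, the mean of $(Y''_{aj})^2$ over any key cluster is at most $(e^\eta-1)^2/(n+1)$.

Define
$$G'_{ij}=B_{ab}\big[(1+X'_{ib})(1+Y_{aj})+X''_{ib}(1+Y'_{aj})+F'_{ij}\big].$$
We bound the rank of the three terms in turn.

- On a query cluster, the first term is a column scaling of $(1+X'_{i,b(j)})$, so it has rank at most $n+1$.
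- On a key cluster, the second is a row scaling of $(1+Y'_{a(i),j})$, so it has rank at most $n+1$.
- On a query cluster, the third is a column scaling of $F'$, so it has rank at most $n$.

Hence $\operatorname{rank}G'\le2m(3n+2)$.

The error is $G_{ij}-G'_{ij}=B_{ab}(X''_{ib}Y''_{aj}+F''_{ij})$. Within a key cluster, both $X''_{ib}$ and $\pi_a$ are constant. Averaging there first gives
$$\mathbb E_{j\sim\pi_a}(X''_{i,b(j)}Y''_{aj})^2\le\frac{(e^\eta-1)^4}{(n+1)^2}.$$
By (10) and $\eta\le1$,
$$\|S-D^{-1}G'\|_\infty\lesssim\frac{\eta^2}{n+1}+\frac\zeta{\sqrt{n+1}}.$$
Choose the largest $n\ge0$ with $2m(3n+2)\le r$. Then $n+1>r/(10m)$, which proves the bound. ∎

### C.2 Lower Bound

Let $n$ be the smallest power of two with $n\ge4r/m$. Then $n<8r/m$ and $r+m\le mn/2$. Let $\Sigma$ be the $2^n\times n$ matrix that lists all sign vectors.

The next lemma is the classical extreme-point argument for the widths of the cube. See [22] for more general results of this type.

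**Lemma 3.** *If $\operatorname{rank}Z\le mn/2$, then $\|I_m\otimes\Sigma-Z\|_\infty\ge n/2$.*

*Proof.* Let $\mathbf v$ be an extreme point of $\ker Z\cap[-1,1]^{mn}$. At least $\dim\ker Z\ge mn/2$ of its coordinates equal $\pm1$. Otherwise some nonzero kernel vector would vanish on those coordinates, and $\mathbf v$ could be perturbed along it in both directions.

One of the $m$ blocks of $\mathbf v$ therefore has $\ell_1$ norm at least $n/2$. In a row of $I_m\otimes\Sigma$ that matches the signs of this block, $(I_m\otimes\Sigma-Z)\mathbf v$ is at least $n/2$. ∎

**Separating groups of windows.** Put $\rho=R_0/2$. Note that $h=R_0\eta/\lambda\le\rho$. In dimension $\lceil16\log m\rceil$ there are unit vectors $\mathbf o_1,\dots,\mathbf o_m$ with pairwise inner products at most $1/2$. Indeed, for random normalized sign vectors, each pair fails with probability at most $m^{-2}$ by Hoeffding's inequality.

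Take $g\le m$ copies of a token configuration with attention matrix $T$. Append $\rho\mathbf o_\alpha$ to every query and key of copy $\alpha$. The resulting attention matrix is $W\otimes T$, where $W$ is the row softmax of the $g\times g$ matrix $(\frac\lambda4\mathbf o_\alpha^\top\mathbf o_{\alpha'})$.

Each row of $W$ has off-diagonal mass at most $me^{-\lambda/8}\le1/4$. Thus $\|I-W\|_\infty\le1/2$ and $\|W^{-1}\|_\infty\le2$. Multiplication by $W^{-1}\otimes I$ turns a rank-$r$ approximation of $W\otimes T$ with error $\epsilon$ into a rank-$r$ approximation of $I_g\otimes T$ with error at most $2\epsilon$.

In both constructions below, a window has $2^n$ distinct queries and $2n$ distinct keys. These numbers divide $N/m$, so we fill each window by equal repetition. Keeping one copy of each row and summing the columns of equal keys increases neither rank nor error. We may therefore ignore the repetitions.

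Every token will have squared norm at most $2\rho^2+h^2\le R_0^2$ and will lie at distance $h$ from its window mean. At most $\lceil16\log m\rceil+2n\le d$ coordinates are used. Both inputs thus belong to $\mathcal I$.

**The first term.** Take $g=m$ copies of one window. Its queries are $h\sigma/\sqrt n$ for $\sigma\in\{\pm1\}^n$, and its keys are $\pm h\mathbf e_l$ for $l\in[n]$. With $\tau=\tanh(\zeta/\sqrt n)$,
$$T_{\sigma,(l,\pm)}=\frac{1\pm\tau\sigma_l}{2n}.$$
Replace each pair of columns $(l,+),(l,-)$ by their difference. This increases neither rank nor error, and it turns $I_m\otimes T$ into $(\tau/n)\,I_m\otimes\Sigma$. Lemma 3 gives $2\epsilon\ge\tau/2$. Hence $\epsilon\gtrsim\zeta\sqrt{m/r}$.

**The second term.** Suppose $r\le m^2/8$, so that $n\le m$. Take $g=m/n$ copies of a configuration with $n$ windows. Window $a\in[n]$ has queries $(\rho\mathbf e_a,\ h\sigma/\sqrt n)$ for $\sigma\in\{\pm1\}^n$. Window $b\in[n]$ has keys $(\pm h\mathbf e_l,\ \rho\mathbf e_b)$ for $l\in[n]$.

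With $\vartheta=\eta/2$ and $\tau=\tanh(\vartheta/\sqrt n)$,
$$T_{(a,\sigma),(b,l,\pm)}=\frac{1+\tau\sigma_b}{n+\tau\sum_{b'}\sigma_{b'}}\cdot\frac{\exp(\pm\vartheta\mathbf 1\{l=a\})}{2(n-1+\cosh\vartheta)}.$$
Again take the difference of each pair of columns, and index it by $(l,b)$. Then multiply row $(a,\sigma)$ by
$$\frac{(n+\tau\sum_{b'}\sigma_{b'})(n-1+\cosh\vartheta)}{\tau\sinh\vartheta}\le\frac{4n^2}{\tau\vartheta}.$$
The entries become $\mathbf 1\{l=a\}(\sigma_b+1/\tau)$. Over all copies, we obtain
$$I_m\otimes\Sigma+\tau^{-1}I_m\otimes\mathbf 1\mathbf 1^\top.$$

The second summand has rank $m$. Subtracting it gives an approximation of $I_m\otimes\Sigma$ with rank at most $r+m\le mn/2$ and error at most $8n^2\epsilon/(\tau\vartheta)$. By Lemma 3,
$$\epsilon\ge\frac{\tau\vartheta}{16n}\gtrsim\eta^2\Big(\frac mr\Big)^{3/2}.$$
The supremum over $\mathcal I$ is at least the larger of the two lower bounds, and hence at least half their sum. ∎
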